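\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}

\title{Differential games with asymmetric information,\\ without Isaacs' condition and without a common clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study zero-sum differential games with bounded Lipschitz data and finitely many independent private types on each side, without Isaacs' condition. Buckdahn, Quincampoix, Rainer and Xu obtained a limit value when both players use the same time partition. Here each player has his own deterministic, publicly known clock, which prescribes his decision times, his observation lags and the intervals on which his control must stay constant.

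We prove that the upper and lower values differ by $O(h^{1/3})$, where $h$ is the mesh, and we characterize the sequences of clocks with vanishing mesh along which they converge for all games. Every such limit is the unique dual solution of a Hamilton--Jacobi equation with an effective Hamiltonian. It is the usual value in mixed strategies, for all games, if and only if an explicit exposure time tends to zero. For uniform clocks the limit exists whatever the ratio of the periods. If this ratio is rational or badly approximable, the error is $O(h^{1/3})$, and the exponent is already optimal for alternating moves.

\vspace{0.2in}\textbf{Key words.} zero-sum differential game; asymmetric information; Isaacs' condition; asynchronous moves; observation lag; dual solution; rate of convergence

\section{Introduction}

Two players steer the system
\[
\frac{dX_s}{ds}=f(X_s,u_s,v_s),\quad s\in[t,T],\qquad X_t=x\in\R^d,
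\]
by controls $u$ and $v$ with values in compact metric spaces $U$ and $V$. At time $T$, Player 1 pays Player 2 one of the amounts $g_{ij}(X_T)$, $1\le i\le I$, $1\le j\le J$. The functions $f$ and $g_{ij}$ are bounded, continuous, and Lipschitz in the state. The rules are the following.

\medskip
\noindent- A pair $(i,j)$ is drawn with a known law $p\otimes q\in\Delta(I)\times\Delta(J)$. Player 1 learns only $i$ and Player 2 only $j$.

\noindent- Each player has his own partition of $[0,T]$. At the beginning of each of his cells he chooses, possibly at random, his control for that cell. On some cells he may be required to keep it constant.

\noindent- When he makes this choice, he knows his opponent's past control, possibly with a lag.

\noindent- The partitions, constraints and lags are deterministic and known to both. We call them the \emph{timing} of the game.

\medskip

This information structure comes from the repeated games of Aumann and Maschler \cite{am} and of Mertens and Zamir \cite{mz}. Under Isaacs' condition, Cardaliaguet \cite{c07} proved that the differential game has a value and characterized it as a dual solution of a Hamilton--Jacobi--Isaacs equation. Correlated types were treated by Oliu-Barton \cite{ob} and Jimenez \cite{jim}.

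Without Isaacs' condition, the usual approach lets both players randomize along \emph{one} partition whose mesh tends to zero. For complete information see Fleming \cite{fl}, Buckdahn, Li and Quincampoix \cite{blq} and Sorin \cite{so18}. For asymmetric information, Buckdahn, Quincampoix, Rainer and Xu \cite[Theorem 6.1]{bqrx} proved that the upper and lower values converge to the dual solution $W^{\rm mix}$ associated with the Hamiltonian $\val(\xi\cdot f(x,\cdot,\cdot))$, where
\[
\val(a)=\min_{\mu\in\mathcal P(U)}\max_{\nu\in\mathcal P(V)}\int_{U\times V}a(u,v)\,\mu(du)\nu(dv).
\]
Related results are due to Jimenez, Quincampoix and Xu \cite{jqx} and to Li and Li \cite{ll}. The common partition is essential in \cite{bqrx}, as its authors point out in the proof of their Proposition 5.1: it makes the current actions of the players conditionally independent.

The closest precursors of our work on unequal partitions are Danskin \cite{da} and Elliott, Friedman and Kalton \cite{efk}, who studied limit values of differential games with complete information in which the players move in turn. The idea that the order of moves selects the Hamiltonian goes back to that literature. For games without dynamics, see \cite{mo,em} on alternating moves, \cite{ss} on information lags and \cite{glrt} on Poisson revision times.

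\medskip

The present paper extends the theorem of \cite{bqrx} to arbitrary timings. We show that the timing enters the limit only through a \emph{static game}, which has no state and no private information, and whose payoff is $\int a(u_s,v_s)ds$. Along a subsequence of any sequence of timings with vanishing mesh, the values of the static games converge to integrals $\int\Lambda_s(a)ds$. The values of all differential games then converge to the unique dual solution of
\begin{equation}\label{HJ}
\left\{\begin{array}{ll}
\partial_tW+H(t,x,DW)=0, &\text{in }(0,T)\times\R^d,\\[2pt]
W(T,x,p,q)=\sum_{ij}p_iq_jg_{ij}(x),&
\end{array}\right.
\end{equation}
where
\begin{equation}\label{Ham}
H(t,x,\xi)=\Lambda_t\big(\xi\cdot f(x,\cdot,\cdot)\big).
\end{equation}
This is Theorem \ref{main}, which also gives an error estimate. Theorem \ref{mix} replaces the common partition of \cite{bqrx} by a necessary and sufficient condition: the limit is $W^{\rm mix}$ for all games exactly when the total time during which a player is bound to an action that his opponent has already seen and could answer tends to zero. For uniform clocks the limit always exists, but it can be discontinuous at rational ratios of the periods. For rational or badly approximable ratios the error is $O(h^{1/3})$, and an example with alternating moves shows that this exponent cannot be improved. We do not claim that it is optimal for a common partition. The same exponent occurs in the homogenization estimate of Capuzzo-Dolcetta and Ishii \cite{ci}.

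The main difficulty is that there may be no time at which the game restarts: one player can be in the middle of a cell, and neither need know the current state. We therefore work on intervals much longer than the mesh, on which dynamic programming holds up to a small error. The use of Fenchel conjugates is taken from \cite{dm,c07,bqrx}. Our one-step inequalities are modelled on Subbotin's minimax solutions \cite{su}.

Section 2 describes timings and strategies, and Section 3 studies the static game. Section 4 gives the convexity of the value functions and an approximate subdynamic programming principle. Section 5 contains the notion of solution and a comparison principle with error terms. The main results are stated and proved in Section 6. The last section is devoted to uniform clocks.

\section{Settings of the game}

The horizon $T>0$ is fixed. A \emph{game} consists of compact metric spaces $U,V$, a continuous map $f:\R^d\times U\times V\to\R^d$ which is bounded by $M$ and $L$-Lipschitz in $x$, and finitely many bounded $L$-Lipschitz functions $g_{ij}:\R^d\to\R$. The letter $C$ denotes constants depending only on $T,M,L$, and $K=Le^{LT}$. We write $f(x)$ for $f(x,\cdot,\cdot)$.

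Let $\mathcal U_{t,t'}$ and $\mathcal V_{t,t'}$ be the spaces of measurable controls on $[t,t']$, identified when equal a.e., with the topology of convergence in measure. The trajectory starting from $(t,x)$ is denoted by $X^{t,x,u,v}$. If $(u,v)=(u',v')$ outside a set of measure $\delta$, Gronwall's lemma gives
\begin{equation}\label{gron}
\big|g_{ij}(X_T^{t,x,u,v})-g_{ij}(X_T^{t,x',u',v'})\big|\le K\big(|x-x'|+2M\delta\big).
\end{equation}

\begin{definition}
(Clocks and timings) A clock consists of decision times $0=t_0<\dots<t_N=T$, observation times $0=\tau_0\le\dots\le\tau_{N-1}$ with $\tau_l\le t_l$, and a label, rigid or free, for each cell $[t_l,t_{l+1})$. A timing $c$ is a pair of clocks $(t^k_l,\tau^k_l)$, one for each player $k=1,2$. Its mesh is
\[
|c|=\max_{k,l}\,(t^k_{l+1}-\tau^k_l).
\]
The atoms of $[t,t')$ are the intervals into which it is cut by all the points $t^k_l,\tau^k_l$.
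\end{definition}

\begin{definition}
(Strategies) A pure strategy of Player 1 on $[t,t']$ is a Borel map $\alpha:\mathcal V_{t,t'}\to\mathcal U_{t,t'}$ such that, for each of his cells meeting $[t,t')$, the restriction of $\alpha(v)$ to $[t^1_l,t^1_{l+1})\cap[t,t']$ depends only on the restriction of $v$ to $[t,t\vee\tau^1_l]$, and is constant if the cell is rigid.

A strategy is a Borel map $\alpha:[0,1]\times\mathcal V_{t,t'}\to\mathcal U_{t,t'}$ such that each $\alpha(\omega)=\alpha(\omega,\cdot)$ is a pure strategy. The set of strategies is $\mathcal A(t,t')$. The set $\mathcal B(t,t')$ for Player 2 is defined in the same way from his clock.
\end{definition}

The variables $\omega$ of the two players are independent and uniform on $[0,1]$. One such variable can encode a sequence of independent ones, and we use this freely.

On each atom, a pure strategy depends only on the opponent's control on earlier atoms. By induction on the atoms, two pure strategies therefore determine a unique \emph{play} $(u,v)$ with $u=\alpha(v)$ and $v=\beta(u)$. For general strategies the play is a Borel function of the random variables. The play up to time $s$ depends only on the restrictions of the strategies to $[t,s]$. We write $X^{t,x,\alpha,\beta}$ for the resulting trajectory.

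For $\hat\alpha=(\alpha_i)\in\mathcal A(t,T)^I$ and $\hat\beta=(\beta_j)\in\mathcal B(t,T)^J$, put
\[
\mathcal J(t,x,\hat\alpha,\hat\beta,p,q)=\sum_{i,j}p_iq_j\,\E\big[g_{ij}(X_T^{t,x,\alpha_i,\beta_j})\big].
\]
The upper and lower value functions are
\[
W^+_c(t,x,p,q)=\inf_{\hat\alpha}\sup_{\hat\beta}\mathcal J,\qquad
W^-_c(t,x,p,q)=\sup_{\hat\beta}\inf_{\hat\alpha}\mathcal J .
\]
Both equal $\sum p_iq_jg_{ij}(x)$ at $t=T$. The inner optimization may be restricted to pure strategies. The words ``by symmetry'' will refer to exchanging the players and changing the sign of the payoff.

\begin{remark}\label{source}
The model of \cite{bqrx} is the case where the two partitions coincide, $\tau^k_l=t^k_l$, and all cells are free. There a player draws a new uniform variable on each cell and remembers the earlier ones. This gives the same values, since the first variable can encode all the others.
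\end{remark}

The next lemma allows a player to start a new strategy at an arbitrary time $t'$, and to select it according to the play up to time $t'-|c|$.

\begin{lemma}\label{concat}
(Concatenation) Let $t<t'<t''$, $r=t\vee(t'-|c|)$, $\alpha^0\in\mathcal A(t,t')$ and $\alpha^1,\dots,\alpha^m\in\mathcal A(t',t'')$. Let $n(u,v)\in\{1,\dots,m\}$ be a Borel function of the restriction of $(u,v)$ to $[t,r]$. There is $\alpha\in\mathcal A(t,t'')$, using two independent uniform variables $(\omega,\omega')$, with the following property.

Fix $\omega$ and a pure strategy $\beta$ on $[t,t'']$, and let $(u^0,v^0)$ be the play of $(\alpha^0(\omega),\beta)$ on $[t,t']$. Then there is a pure strategy $\beta'$ on $[t',t'']$, depending only on $\alpha^0(\omega)$ and $\beta$, such that for every $\omega'$ the play of $(\alpha(\omega,\omega'),\beta)$

(i) equals $(u^0,v^0)$ on $[t,t']$;

(ii) equals the play of $(\alpha^{n(u^0,v^0)}(\omega'),\beta')$ after time $t'+|c|$.
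\end{lemma}

\paragraph{Proof}
Let $s$ be the first decision time of Player 1 in $[t',t'']$, or $s=t''$ if there is none. Then $s\le t'+|c|$. Extend $\alpha^0$ to $[t,s]$ as follows: on $[t',s)$, keep the current action if the cell is rigid, and use a fixed action if it is free. Let $\alpha$ follow $\alpha^0(\omega)$ on $[t,s)$, and set
\[
\alpha(\omega,\omega',v)=\alpha^{n}(\omega',v|_{[t',t'']})\quad\text{on }[s,t''],\qquad n=n(\alpha^0(\omega,v),v).
\]
The index $n$ depends only on $\omega$ and $v|_{[t,r]}$. Every cell of Player 1 beginning at or after $s$ satisfies $\tau^1_l\ge t^1_{l+1}-|c|>t'-|c|$, hence $t\vee\tau^1_l\ge r$. Thus $\alpha$ is a strategy.

Extend $(u^0,v^0)$ to $[t,s]$ as the play of the extended $\alpha^0(\omega)$ against $\beta$. For $u'\in\mathcal U_{t',t''}$, let $u^0\oplus u'$ be the control equal to $u^0$ on $[t,s)$ and to $u'$ on $[s,t'']$. Then $\beta'(u')=\beta(u^0\oplus u')|_{[t',t'']}$ defines a pure strategy on $[t',t'']$.

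Let $(u',v')$ be the play of $(\alpha^{n(u^0,v^0)}(\omega'),\beta')$, and put $u=u^0\oplus u'$, $v=\beta(u)$. We have $v=v^0$ on $[t,s)$ and $v=v'$ on $[t',t'']$, so that $\alpha(\omega,\omega',v)=u$. Hence $(u,v)$ is the play of $(\alpha(\omega,\omega'),\beta)$, and it satisfies (i) and (ii). $\Box$

\section{The static game and the effective Hamiltonian}

Let $a\in C(U\times V)$, with supremum norm $\|a\|$. In the \emph{static game} on $[t,t']$ the strategy sets are $\mathcal A(t,t')$ and $\mathcal B(t,t')$, and Player 1 pays $\E\int_t^{t'}a(u_s,v_s)ds$.

For finite sets $U_0\subset U$ and $V_0\subset V$ we also consider the \emph{atomic game}. It has the same observation and rigidity constraints, but the controls are constant on each atom $A$ and take values in $U_0$ and $V_0$. Its payoff is $\sum_A|A|\,a(u_A,v_A)$. Each player has finitely many pure strategies, so the atomic game has a value in mixed strategies.

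\begin{lemma}\label{static}
The static game has a value $S^c_{t,t'}(a)$. If $U$ and $V$ are finite, it is the value of the atomic game on $U\times V$. In general, for every $\varepsilon>0$ there are finite sets $U_0,V_0$, depending only on $a$ and $\varepsilon$, such that
\[
\big|S^c_{t,t'}(a)-S^c_{t,t'}(a|_{U_0\times V_0})\big|\le\varepsilon(t'-t).
\]
\end{lemma}

\paragraph{Proof}
By uniform continuity there are Borel maps $\pi_U:U\to U_0$ and $\pi_V:V\to V_0$ onto finite subsets such that applying either of them to the corresponding argument changes $a$ by at most $\varepsilon$. Let $\gamma$ be the value of the atomic game on $U_0\times V_0$. Fix an order on $V_0$.

Player 1 draws a pure strategy $\sigma$ of the atomic game according to an optimal mixed strategy. He also draws independent uniform variables $\zeta_A\in(0,1)$, one for each atom. Given $v\in\mathcal V_{t,t'}$, let $\bar v_A$ be the $\zeta_A$-quantile of the law of $\pi_V(v_s)$ when $s$ is uniform in $A$. Player 1 plays $\sigma(\bar v)$. This is an element of $\mathcal A(t,t')$.

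Let $\beta$ be a pure strategy of Player 2. For fixed $(\zeta_A)$, the map $u\mapsto\overline{\beta(u)}$ is a pure strategy of the atomic game. Indeed, it respects the observation constraints, and on a rigid cell all the laws above are the same Dirac mass. Therefore the play satisfies
\[
\E\sum_A|A|\,a(u_A,\bar v_A)\le\gamma .
\]
The pair $(u_A,v|_A)$ is determined by $\sigma$ and the variables $\zeta_{A'}$ of earlier atoms, so it is independent of $\zeta_A$. Consequently
\[
\E\big[|A|\,a(u_A,\bar v_A)\big]=\E\int_Aa(u_s,\pi_V(v_s))\,ds .
\]
It follows that the upper value of the static game is at most $\gamma+\varepsilon(t'-t)$. By symmetry its lower value is at least $\gamma-\varepsilon(t'-t)$. Since $\varepsilon$ is arbitrary, and can be taken equal to $0$ for finite action sets, all three assertions follow. $\Box$

\begin{lemma}\label{add}
The maps $R_{t,t'}=S^c_{t,t'}$ satisfy
\begin{equation}\label{R}
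R_{t,t'}(\lambda a)=\lambda R_{t,t'}(a)\quad(\lambda\ge0),\qquad |R_{t,t'}(a)-R_{t,t'}(a')|\le(t'-t)\|a-a'\|.
\end{equation}
Moreover, for $t\le t'\le t''$,
\begin{equation}\label{almost}
\big|S^c_{t,t''}(a)-S^c_{t,t'}(a)-S^c_{t',t''}(a)\big|\le2|c|\,\|a\|.
\end{equation}
\end{lemma}

\paragraph{Proof}
Property \eqref{R} holds for the payoff of each pair of strategies, hence for the value. Apply Lemma \ref{concat}, with $m=1$, to $\varepsilon$-optimal strategies on $[t,t']$ and $[t',t'']$. The resulting strategy guarantees $S^c_{t,t'}(a)+S^c_{t',t''}(a)+2|c|\|a\|+2\varepsilon$. The opposite bound follows by symmetry. $\Box$

\medskip

We now measure how far a timing is from simultaneous play.

\begin{definition}
(Exposure) Let $s\in[t^1_l,t^1_{l+1})\cap[t^2_m,t^2_{m+1})$. Player 1 is exposed at time $s$ if his cell is rigid and $\tau^2_m>t^1_l$. Player 2 is exposed at time $s$ if his cell is rigid and $\tau^1_l>t^2_m$. Let $E_k$ be the set of times at which Player $k$ is exposed. The exposure time of $c$ is $\ex(c)=|E_1|+|E_2|$.
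\end{definition}

The sets $E_k$ are unions of atoms. If all cells are free, then $\ex(c)=0$, whatever the partitions and lags. If all cells are rigid and there is no lag, then $\ex(c)$ is the total length of the atoms which do not begin at a common decision time.

\begin{lemma}\label{expo}
(i) For all $a$ and $t\le t'$,
\[
-2\|a\|\,|E_2\cap[t,t']|\le S^c_{t,t'}(a)-(t'-t)\val(a)\le2\|a\|\,|E_1\cap[t,t']|.
\]
(ii) Let $U=V=\{1,\dots,k\}$ and $a_k(u,v)=\mathbf 1_{\{u=v\}}$. Then $S^c_{0,T}(a_k)\ge|E_1|$ and $S^c_{0,T}(-a_k)\le-|E_2|$.
\end{lemma}

\paragraph{Proof}
(i) Let $\mu\in\mathcal P(U)$ be optimal for $\val(a)$. Player 1 plays independent samples of $\mu$: one for each rigid cell, and one for each atom contained in a free cell. Consider an atom outside $E_1$, lying in the cell $[t^2_m,t^2_{m+1})$. The sample used on this atom is not used before time $t\vee\tau^2_m$, so it is independent of the control of Player 2 on the atom. The expected payoff per unit of time is thus at most $\val(a)$ there. On $E_1$ it is at most $\val(a)+2\|a\|$. The lower bound follows by symmetry.

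(ii) On $[t^2_m,t^2_{m+1})$, let Player 2 repeat the action used by Player 1 on the atom ending at $\tau^2_m$. If $\tau^2_m=0$, or if $u$ is not constant on that atom, he plays $1$. At a time $s\in E_1$ we have $t^1_l<\tau^2_m\le s<t^1_{l+1}$. The atom in question then lies in the current rigid cell of Player 1, and $v_s=u_s$. The second inequality follows by symmetry. $\Box$

\begin{definition}
A sequence of timings $(c_n)$ is regular if $|c_n|\to0$ and $S^{c_n}_{t,T}(a)$ converges for every $t\in[0,T]$ and every real matrix $a$, viewed as a payoff on finite action sets.
\end{definition}

Regularity is a property of the clocks alone. It involves none of the data of the differential game.

\begin{lemma}\label{eff}
Every sequence of timings with $|c_n|\to0$ has a regular subsequence. If $(c_n)$ is regular, then for all compact metric spaces $U,V$ there are maps $\Lambda_s:C(U\times V)\to\R$, $s\in[0,T)$, which are positively homogeneous, $1$-Lipschitz and Borel in $s$, such that
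\begin{equation}\label{lam}
\lim_nS^{c_n}_{t,t'}(a)=\int_t^{t'}\Lambda_s(a)\,ds=:S^\Lambda_{t,t'}(a)\qquad\text{for all }a\text{ and }t\le t'.
\end{equation}
\end{lemma}

\paragraph{Proof}
A diagonal extraction gives convergence for rational $t$ and matrices with rational entries. By Lemma \ref{add},
\[
|S^c_{t,T}(a)-S^c_{t',T}(a')|\le T\|a-a'\|+\|a\|\big(|t-t'|+2|c|\big),
\]
so the extracted sequence is regular.

For a regular sequence, Lemma \ref{static} shows that $\sigma(t,a)=\lim_nS^{c_n}_{t,T}(a)$ exists for every $a\in C(U\times V)$. By \eqref{almost}, $S^{c_n}_{t,t'}(a)\to\sigma(t,a)-\sigma(t',a)$. This difference satisfies \eqref{R}, and in particular $\sigma(\cdot,a)$ is Lipschitz. It suffices to set
\[
\Lambda_s(a)=\limsup_{k\to\infty}k\big(\sigma(s,a)-\sigma(s+1/k,a)\big).\qquad\Box
\]

We call $\Lambda$ the \emph{effective operator} of the sequence. The Hamiltonian \eqref{Ham} is Borel in $t$, vanishes at $\xi=0$, and satisfies
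\begin{equation}\label{Hlip}
|H(t,y,\xi')-H(t,x,\xi)|\le M|\xi'-\xi|+L|\xi|\,|y-x|.
\end{equation}

\section{Convexity and the subdynamic programming principle}

For a function $w(t,x,p,q)$ and vectors $\hat p\in\R^I$, $\hat q\in\R^J$, we set
\[
w^{\hat q}(t,x,p)=\max_{q\in\Delta(J)}\{w(t,x,p,q)-\hat q\cdot q\},\qquad
w_{\hat p}(t,x,q)=\min_{p\in\Delta(I)}\{w(t,x,p,q)-\hat p\cdot p\}.
\]
These are the negatives of the Fenchel conjugates $w^\#$ and $w^*$ of \cite{c07,bqrx}. For $\hat\alpha\in\mathcal A(t,T)^I$, let
\[
G_j(\hat\alpha,p)=\sup_{\beta\text{ pure}}\ \sum_ip_i\,\E\big[g_{ij}(X^{t,x,\alpha_i,\beta}_T)\big].
\]
The following lemma rests on the classical splitting argument (see \cite[Chapter 2]{so02}).

\begin{lemma}\label{conv}
The functions $W^\pm_c$ are bounded and Lipschitz in $(p,q)$, uniformly in $c,t,x$, and they are $K$-Lipschitz in $x$. They are convex in $p$ and concave in $q$. Moreover,
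\begin{equation}\label{dual}
(W^+_c)^{\hat q}(t,x,p)=\inf_{\hat\alpha}\max_j\{G_j(\hat\alpha,p)-\hat q_j\}.
\end{equation}
\end{lemma}

\paragraph{Proof}
The bounds follow from \eqref{gron} and the boundedness of the $g_{ij}$. By symmetry we need only consider $W^+_c=\inf_{\hat\alpha}q\cdot G(\hat\alpha,p)$, which is concave in $q$.

Let $p=\lambda p^0+(1-\lambda)p^1$, and let $\hat\alpha^0,\hat\alpha^1$ be given. If $p_i>0$, let $\alpha_i$ follow $\alpha^0_i$ with probability $\lambda p^0_i/p_i$ and $\alpha^1_i$ otherwise. If $p_i=0$, choose $\alpha_i$ arbitrarily. Then, for every $j$,
\[
G_j(\hat\alpha,p)\le\lambda G_j(\hat\alpha^0,p^0)+(1-\lambda)G_j(\hat\alpha^1,p^1).
\]
This proves convexity in $p$. With $p^0=p^1$, it also shows that the set $Z$ of vectors $z\in\R^J$ which dominate some $G(\hat\alpha,p)$ is convex. The minimax theorem for the function $q\cdot(z-\hat q)$ on $\Delta(J)\times Z$ gives \eqref{dual}. $\Box$

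\begin{lemma}\label{dpp}
(Approximate subdynamic programming principle) Fix $(p,\hat q)$ and put $\Psi(t,x)=(W^+_c)^{\hat q}(t,x,p)$. For all $t<t'\le T$ and $\alpha^0\in\mathcal A(t,t')$,
\[
\Psi(t,x)\le\sup_{\beta\in\mathcal B(t,t')}\E\big[\Psi(t',X_{t'}^{t,x,\alpha^0,\beta})\big]+C|c|.
\]
\end{lemma}

\paragraph{Proof}
If $t'=T$, take $\alpha_i=\alpha^0$ for all $i$ in \eqref{dual}.

Let $t'<T$. Partition the closed ball of center $x$ and radius $MT$ into nonempty Borel sets $O_1,\dots,O_m$ of diameter at most $|c|$, and choose $y_n\in O_n$. Let $(\alpha^n_i)_i$ be $|c|$-optimal in \eqref{dual} at $(t',y_n)$. With $r=t\vee(t'-|c|)$, define $n(u,v)$ by $X^{t,x,u,v}_r\in O_{n(u,v)}$. For each $i$, let $\alpha_i$ be the strategy obtained from $\alpha^0,\alpha^1_i,\dots,\alpha^m_i$ by Lemma \ref{concat}.

Fix $j$, a pure strategy $\beta$, and $\omega$. The play $(u^0,v^0)$, the index $n=n(u^0,v^0)$ and the strategy $\beta'$ of Lemma \ref{concat} depend neither on $i$ nor on $\omega'$. The point $y=X^{t,x,u^0,v^0}_{t'}$ satisfies $|y-y_n|\le(M+1)|c|$. Using Lemma \ref{concat}(ii) and \eqref{gron}, then the choice of $(\alpha^n_i)_i$, we obtain
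\begin{align*}
\sum_ip_i\,\E_{\omega'}\big[g_{ij}(X_T^{t,x,\alpha_i,\beta})\big]-\hat q_j
&\le\sum_ip_i\,\E\big[g_{ij}(X_T^{t',y_n,\alpha^n_i,\beta'})\big]-\hat q_j+C|c|\\
&\le\Psi(t',y_n)+C|c|\ \le\ \Psi(t',y)+C|c|.
\end{align*}
Integrate in $\omega$, take the supremum over $\beta$ and $j$, and apply \eqref{dual}. $\Box$

\medskip

Let $R=(R_{t,t'})$ be a family satisfying \eqref{R}, and let $\delta\ge0$. We say that a function $\psi(t,x)$ has property ${\rm Sub}(R,\delta)$ if, for all $0\le t<t'\le T$ and $x,\xi\in\R^d$, with $\ell=t'-t$,
\begin{equation}\label{sub}
\psi(t,x)\le\max_{|z|\le M\ell}\{\psi(t',x+z)-\xi\cdot z\}+R_{t,t'}(\xi\cdot f(x))+LM|\xi|\ell^2+\delta.
\end{equation}
It has property ${\rm Super}(R,\delta)$ if, for the same range of variables,
\begin{equation}\label{super}
\psi(t,x)\ge\min_{|z|\le M\ell}\{\psi(t',x+z)-\xi\cdot z\}+R_{t,t'}(\xi\cdot f(x))-LM|\xi|\ell^2-\delta.
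\end{equation}

\begin{proposition}\label{step}
All the functions $(W^+_c)^{\hat q}(\cdot,\cdot,p)$ have property ${\rm Sub}(S^c,C|c|)$. All the functions $(W^-_c)_{\hat p}(\cdot,\cdot,q)$ have property ${\rm Super}(S^c,C|c|)$.
\end{proposition}

\paragraph{Proof}
Every trajectory from $(t,x)$ satisfies $|X_s-x|\le M\ell$ on $[t,t']$. With $\Psi$ as in Lemma \ref{dpp}, this gives
\[
\Psi(t',X_{t'})\le\max_{|z|\le M\ell}\{\Psi(t',x+z)-\xi\cdot z\}+\int_t^{t'}\xi\cdot f(x,u_s,v_s)\,ds+LM|\xi|\ell^2 .
\]
Apply Lemma \ref{dpp} to a strategy $\alpha^0$ which is $\varepsilon$-optimal in the static game with payoff $\xi\cdot f(x)$, and let $\varepsilon\to0$. The second assertion follows by symmetry. $\Box$

\section{Dual solutions and comparison}

Let $\Lambda$ be an effective operator and let $H$ be given by \eqref{Ham}. As $H$ is only measurable in time, we use viscosity solutions of the kind introduced by Ishii \cite{is} and by Lions and Perthame \cite{lp}. The facts we need about them are proved below.

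\begin{definition}\label{visc}
A Lipschitz function $\psi$ on $[0,T]\times\R^d$ is a subsolution of $\partial_t\psi+H(t,x,D\psi)=0$ if the following holds. Whenever $b\in L^\infty(0,T)$, $\varphi$ is $C^1$ near $(t_0,x_0)\in(0,T)\times\R^d$, and $\psi(t,x)-\varphi(t,x)+\int_0^tb(s)ds$ has a local maximum at $(t_0,x_0)$, we have
\[
\partial_t\varphi(t_0,x_0)+\operatorname*{ess\,lim\,sup}_{s\to t_0}\big\{H(s,x_0,D\varphi(t_0,x_0))-b(s)\big\}\ge0.
\]
Supersolutions are defined with local minima, the essential lower limit and the reverse inequality.

A dual solution of \eqref{HJ} is a Lipschitz function $W(t,x,p,q)$, convex in $p$ and concave in $q$, which satisfies the terminal condition, and for which every $W^{\hat q}(\cdot,\cdot,p)$ is a subsolution and every $W_{\hat p}(\cdot,\cdot,q)$ is a supersolution.
\end{definition}

\begin{lemma}\label{equiv}
A Lipschitz function is a subsolution if and only if it has property ${\rm Sub}(S^\Lambda,0)$. It is a supersolution if and only if it has property ${\rm Super}(S^\Lambda,0)$.
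\end{lemma}

\paragraph{Proof}
We treat subsolutions, the other case being symmetric. Assume ${\rm Sub}(S^\Lambda,0)$ and consider a local maximum as in Definition \ref{visc}. Inequality \eqref{sub} at $(t_0,x_0)$, with $\xi=D\varphi(t_0,x_0)$ and $t'=t_0+\ell$, yields
\[
0\le\ell\,\partial_t\varphi(t_0,x_0)+\int_{t_0}^{t_0+\ell}\{H(s,x_0,\xi)-b(s)\}\,ds+o(\ell).
\]
Divide by $\ell$ and let $\ell\to0$.

Conversely, let $\psi$ be a subsolution, and fix $t<t'$, $x$, $\xi$ and $\eta>0$. Put $\ell=t'-t$ and $\kappa=L|\xi|(M\ell+2\eta)+\eta$. For $k>0$ and $0<\gamma\le\ell^2$, define on $(t,t']\times\R^d$
\begin{align*}
\tilde\psi(s,y)&=\psi(s,y)-\xi\cdot(y-x)+\int_t^sH(r,x,\xi)\,dr,\\
\varrho(s,y)&=\sqrt{|y-x|^2+\eta^2}-M(s-t),\\
\chi(s,y)&=k\big((\varrho(s,y)-\eta)^+\big)^2-\kappa(s-t)+\frac{\gamma}{s-t}.
\end{align*}
The function $\chi$ is $C^1$ and satisfies $\partial_s\chi+M|D\chi|\le-\kappa$.

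Since $\tilde\psi$ grows at most linearly, $\tilde\psi-\chi$ attains its maximum at some point $(s,y)$. This maximum is at least $\tilde\psi(t+\sqrt\gamma,x)-\sqrt\gamma$, which is bounded below independently of $k$ and $\gamma$. For $k$ large, uniformly in $\gamma$, we therefore have $\varrho(s,y)\le2\eta$, and so $|y-x|\le M\ell+2\eta$. If $s<t'$, Definition \ref{visc} with $b=H(\cdot,x,\xi)$, together with \eqref{Hlip}, gives
\[
0\le\partial_s\chi+M|D\chi|+L|\xi|\,|y-x|\le-\eta,
\]
which is impossible. Hence $s=t'$ and
\[
\tilde\psi(t+\sqrt\gamma,x)-\sqrt\gamma\le\max_{|z|\le M\ell+2\eta}\tilde\psi(t',x+z)+\kappa\ell .
\]
Letting $\gamma\to0$ and then $\eta\to0$ gives \eqref{sub} with $R=S^\Lambda$ and $\delta=0$. $\Box$

\begin{remark}\label{usual}
If $H$ does not depend on $t$, the second half of the proof uses only constant functions $b$, so it applies to ordinary viscosity subsolutions. In that case Definition \ref{visc} gives the ordinary viscosity notion, and our dual solutions are those of \cite{c07,bqrx}.
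\end{remark}

The next lemma will give both the uniqueness of dual solutions and the error estimates. It requires no regularity in time.

\begin{lemma}\label{comp}
(Comparison principle with error terms) Let $w_1,w_2$ be $K'$-Lipschitz in $x$, continuous in $(p,q)$, convex in $p$ and concave in $q$, with $w_1\le w_2$ at time $T$. Let $R^1,R^2$ satisfy \eqref{R}. Assume that every $(w_1)^{\hat q}(\cdot,\cdot,p)$ has property ${\rm Sub}(R^1,\delta)$ and that every $(w_2)_{\hat p}(\cdot,\cdot,q)$ has property ${\rm Super}(R^2,\delta)$.

Then, for every subdivision $t=s_0<\dots<s_m=T$ with steps at most $\ell\le T$,
\[
(w_1-w_2)(t,x,p,q)\le C'\sqrt\ell+2m\delta+2K'M\sum_{k=0}^{m-1}D_k,
\]
where $D_k=\sup_{\|a\|\le1}|R^1_{s_k,s_{k+1}}(a)-R^2_{s_k,s_{k+1}}(a)|$ and $C'$ depends only on $T,M,L,K'$.
\end{lemma}

\paragraph{Proof}
For $\varepsilon>0$ put
\[
\mu_k=\sup_{x,y,p,q}\Big\{w_1(s_k,x,p,q)-w_2(s_k,y,p,q)-\frac{|x-y|^2}{2\varepsilon}\Big\}.
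\]
We have $\mu_m\le K'^2\varepsilon/2$. The supremum can be restricted to $|x-y|\le2K'\varepsilon$, since otherwise replacing $y$ by $x$ increases the expression.

Suppose that $\mu_{k+1}$ is finite, and fix $x,y$ with $|x-y|\le2K'\varepsilon$. Set $\ell_k=s_{k+1}-s_k$, $\xi=(x-y)/\varepsilon$, and
\begin{align*}
A&=R^1_{s_k,s_{k+1}}(\xi\cdot f(x))+LM|\xi|\ell_k^2+\delta,\\
B&=R^2_{s_k,s_{k+1}}(\xi\cdot f(y))-LM|\xi|\ell_k^2-\delta,\\
\kappa&=\mu_{k+1}+\frac{|x-y|^2}{2\varepsilon}+\frac{2M^2\ell_k^2}{\varepsilon}.
\end{align*}
Expanding the square in the definition of $\mu_{k+1}$, we get, for all $p,q$ and $|z|,|z'|\le M\ell_k$,
\begin{equation}\label{c1}
w_1(s_{k+1},x+z,p,q)-\xi\cdot z\le w_2(s_{k+1},y+z',p,q)-\xi\cdot z'+\kappa.
\end{equation}

Step 1. Fix $p$ and $z'$. The right side of \eqref{c1} is continuous and concave in $q$, so it is the infimum of its linear majorants $\hat q\cdot q$ on $\Delta(J)$. For such a majorant, \eqref{c1} gives $(w_1)^{\hat q}(s_{k+1},x+z,p)-\xi\cdot z\le0$ for all $|z|\le M\ell_k$. By \eqref{sub}, $w_1(s_k,x,p,q)-A\le\hat q\cdot q$ for all $q$. Taking the infimum over the majorants, we obtain
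\begin{equation}\label{c2}
w_1(s_k,x,p,q)-A-\kappa\le w_2(s_{k+1},y+z',p,q)-\xi\cdot z'.
\end{equation}

Step 2. Fix $q$. The left side of \eqref{c2} is continuous and convex in $p$, so it is the supremum of its linear minorants $\hat p\cdot p$. For such a minorant, \eqref{c2} gives $(w_2)_{\hat p}(s_{k+1},y+z',q)-\xi\cdot z'\ge0$ for all $|z'|\le M\ell_k$. By \eqref{super}, $\hat p\cdot p\le w_2(s_k,y,p,q)-B$ for all $p$. Therefore
\[
w_1(s_k,x,p,q)-w_2(s_k,y,p,q)\le\kappa+A-B .
\]

Step 3. Since $|\xi|\le2K'$, property \eqref{R} gives
\[
A-B\le2K'MD_k+4LK'^2\varepsilon\ell_k+4LMK'\ell_k^2+2\delta .
\]
It follows that
\[
\mu_k\le\mu_{k+1}+\ell_k\Big(\frac{2M^2\ell}{\varepsilon}+4LK'^2\varepsilon+4LMK'\ell\Big)+2\delta+2K'MD_k .
\]
Sum over $k$ and take $\varepsilon=\sqrt\ell$. $\Box$

\section{Existence of the limit value}

We can now state our main result. Norms $\|\cdot\|_\infty$ are taken over all of $[0,T]\times\R^d\times\Delta(I)\times\Delta(J)$.

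\begin{theorem}\label{main}
(Limit value for arbitrary timings)

(i) For every game and every timing $c$, we have $0\le W^+_c-W^-_c\le C|c|^{1/3}$.

(ii) Let $|c_n|\to0$. The functions $W^\pm_{c_n}$ converge pointwise for every game if and only if $(c_n)$ is regular. In particular, there is always a subsequence along which the values of all games converge.

(iii) Let $(c_n)$ be regular, with effective operator $\Lambda$. For every game, equation \eqref{HJ}--\eqref{Ham} has a unique dual solution $W$, and both $W^+_{c_n}$ and $W^-_{c_n}$ converge to $W$ uniformly on compact sets.

(iv) Let $W$ be as in (iii). For every timing $c$ and every subdivision $t=s_0<\dots<s_m=T$ with steps at most $\ell\le T$,
\begin{equation}\label{err}
|W^\pm_c-W|(t,x,p,q)\le C\Big(\sqrt\ell+m|c|+\sum_{k=0}^{m-1}\sup_{\|a\|\le1}\big|S^c_{s_k,s_{k+1}}(a)-S^\Lambda_{s_k,s_{k+1}}(a)\big|\Big).
\end{equation}
\end{theorem}

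By Lemma \ref{expo}(i), a sequence of timings with vanishing mesh and only free cells is regular, with $\Lambda_s=\val$. We denote by $W^{\rm mix}$ the corresponding dual solution. The second theorem determines when it is the limit.

\begin{theorem}\label{mix}
(Convergence to the value in mixed strategies) For every game and every timing $c$,
\[
\|W^\pm_c-W^{\rm mix}\|_\infty\le C\big(|c|^{1/3}+\ex(c)\big).
\]
If $|c_n|\to0$, then $W^\pm_{c_n}\to W^{\rm mix}$ pointwise for every game if and only if $\ex(c_n)\to0$.
\end{theorem}

The timings of \cite{bqrx} have $\ex(c)=0$. By Remarks \ref{source} and \ref{usual}, Theorem \ref{mix} thus contains \cite[Theorem 6.1]{bqrx}. It adds uniform convergence, at a rate which does not depend on $d$, $I$ or $J$.

\paragraph{Proof of Theorem \ref{main}}
Step 1. By Lemma \ref{conv} and Proposition \ref{step}, Lemma \ref{comp} applies to $w_1=W^+_c$ and $w_2=W^-_c$, with $R^1=R^2=S^c$ and $\delta=C|c|$. Choose
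\begin{equation}\label{choice}
\ell=T^{1/3}|c|^{2/3}\le T
\end{equation}
and a subdivision with $m\le2T/\ell$. This proves (i).

Step 2. Let $t<t'$. By concavity, $W^+_c=\inf_{\hat q}\{(W^+_c)^{\hat q}+\hat q\cdot q\}$. Proposition \ref{step} with $\xi=0$ therefore gives
\[
W^+_c(t,x,p,q)\le W^+_c(t',x,p,q)+KM(t'-t)+C|c|.
\]
By symmetry, $W^-_c(t,x,p,q)\ge W^-_c(t',x,p,q)-KM(t'-t)-C|c|$. Together with (i), these inequalities yield
\[
|W^\pm_c(t,x,p,q)-W^\pm_c(t',x,p,q)|\le KM(t'-t)+C|c|^{1/3}.
\]

Step 3. Let $(c_n)$ be regular. By Step 2, Lemma \ref{conv} and the Arzel\`a--Ascoli argument, every subsequence has a further subsequence along which $W^+_{c_n}$ converges uniformly on compact sets. By (i), $W^-_{c_n}$ has the same limit $W$. This function is Lipschitz, with constant $K$ in $x$. It is convex in $p$, concave in $q$, and satisfies the terminal condition.

The conjugates also converge uniformly on compact sets. Using \eqref{lam}, we pass to the limit in Proposition \ref{step}: the functions $W^{\hat q}$ have property ${\rm Sub}(S^\Lambda,0)$, and the functions $W_{\hat p}$ have property ${\rm Super}(S^\Lambda,0)$. By Lemma \ref{equiv}, $W$ is a dual solution.

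If $w_1,w_2$ are two dual solutions, Lemma \ref{equiv} allows us to apply Lemma \ref{comp} with $R^1=R^2=S^\Lambda$ and $\delta=0$. Letting $\ell\to0$ gives $w_1\le w_2$, and likewise $w_2\le w_1$. So the dual solution is unique and the whole sequence converges. This proves (iii).

Step 4. Apply Lemma \ref{comp} to the pairs $(W^+_c,W)$ and $(W,W^-_c)$. Since $W^-_c\le W^+_c$, we obtain (iv).

Step 5. Given a matrix $a$, consider the game with $d=I=J=1$, $f=a$, and $g$ equal to the identity truncated at $\pm T\|a\|$. For this game,
\begin{equation}\label{embed}
W^\pm_c(t,0)=S^c_{t,T}(a).
\end{equation}
Convergence for all games therefore implies regularity. With (iii) and Lemma \ref{eff}, this proves (ii). $\Box$

\paragraph{Proof of Theorem \ref{mix}}
For $\Lambda_s=\val$, Lemma \ref{expo}(i) bounds the sum in \eqref{err} by $2\ex(c)$. The choice \eqref{choice} gives the estimate, and hence the sufficiency of $\ex(c_n)\to0$.

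For necessity, consider the games of \eqref{embed} with $a=\pm a_k$, where $a_k$ is defined in Lemma \ref{expo}(ii). Computing along timings with only free cells, we find $W^{\rm mix}(0,0)=T\val(\pm a_k)=\pm T/k$. If the values along $(c_n)$ converge to $W^{\rm mix}$ in these games, Lemma \ref{expo}(ii) gives $\limsup_n\ex(c_n)\le2T/k$. As $k$ is arbitrary, $\ex(c_n)\to0$. $\Box$

\section{The case of uniform clocks}

Fix a ratio $\theta>0$, a phase $\phi\in\R$ and lags $\lambda_1,\lambda_2\ge0$. On the real line, let Player 1 decide at the integers $k$, with observation times $k-\lambda_1$. Let Player 2 decide at the times $\phi+\theta l$, $l\in\mathbf Z$, with observation times $\phi+\theta l-\lambda_2$. For each player, the cells are either all rigid or all free. The timing $c_h$ is obtained by multiplying all these times by $h>0$, intersecting the cells with $[0,T)$, and replacing negative observation times by $0$. Thus $|c_h|\le h\max(1+\lambda_1,\theta+\lambda_2)$.

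If $\theta$ is rational, let $\mathcal Q$ be the set of positive integers $Q$ such that $Q/\theta$ is an integer. Otherwise, let $\mathcal Q$ be the set of denominators of the convergents $P/Q$ of the continued fraction of $1/\theta$. These fractions are irreducible and satisfy $|1/\theta-P/Q|\le Q^{-2}$.

\begin{theorem}\label{unif}
There is an operator $\Lambda$, independent of time, such that every sequence $(c_{h_n})$ with $h_n\to0$ is regular with effective operator $\Lambda$. For every game, the associated dual solution $W$ satisfies
\[
\|W^\pm_{c_h}-W\|_\infty\le C'\Big(\sqrt{Qh}+\frac1Q\Big)\qquad\text{for all }Q\in\mathcal Q\text{ with }Qh\le T,
\]
where $C'$ depends only on $T,M,L,\theta,\lambda_1,\lambda_2$. In particular, the values converge uniformly as $h\to0$ for every $\theta$. If $\theta$ is rational or badly approximable, the error is $O(h^{1/3})$.
\end{theorem}

\paragraph{Proof}
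Fix $a$ with $\|a\|\le1$. Let $F_{s,s'}=F_{s,s'}(\phi)$ be the value of the static game on $[s,s']$ for the unscaled clocks, so that $S^{c_h}_{t,t'}(a)=hF_{t/h,t'/h}$. We write $A\simeq B$ when $|A-B|$ is bounded by a constant depending only on $\theta,\lambda_1,\lambda_2$. By Lemma \ref{add}, $|F_{s,s'}|\le s'-s$ and $F_{s,s''}\simeq F_{s,s'}+F_{s',s''}$. The main point is the following analogue of the Denjoy--Koksma inequality:
\begin{equation}\label{DK}
F_{s,s+Q}\simeq F_{0,Q}\qquad\text{for all }s\in\R,\ Q\in\mathcal Q .
\end{equation}
If $\theta$ is rational, both clocks have period $Q$. We may then assume $0\le s\le Q$, and $F_{s,s+Q}\simeq F_{s,Q}+F_{0,s}\simeq F_{0,Q}$. In Steps 1 and 2, $\theta$ is irrational.

Step 1. We show that
\begin{equation}\label{phase}
F_{0,n}(\phi)\simeq F_{0,n}(\phi')\qquad\text{if }n\in\{0,\dots,Q\}\text{ and }|\phi-\phi'|\le2\theta/Q .
\end{equation}
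Call \emph{marks} of a player his decision and observation times. Move the phase continuously from $\phi$ to $\phi'$. A mark of Player 1 in $[0,n]$ is \emph{hit} if it coincides with a mark of Player 2 at some moment of this motion. If $k$ or $k-\lambda_1$ is hit, then $k/\theta$ lies, modulo $1$, in one of four fixed arcs of length at most $2/Q$. For $Q$ consecutive integers $k$, the points $k/\theta$ are within $1/Q$ of distinct points of a translate of $(Q^{-1}\mathbf Z)/\mathbf Z$. The number of hit marks is therefore bounded by an absolute constant.

Cut $[0,n]$ at the marks of Player 1, and discard the pieces having a hit endpoint. The discarded length is bounded, and the remaining pieces form a bounded number of closed intervals containing no hit mark. On each of these intervals the order of all marks is unchanged during the motion. The atomic games for $\phi$ and $\phi'$ thus have the same strategies, and the lengths of corresponding atoms differ by at most $2\theta/Q$. There are $O(Q)$ atoms in all. By Lemma \ref{static}, the sum of the static values over these intervals changes by a bounded amount. Almost additivity gives \eqref{phase}.

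Step 2. The function $F$ is $\theta$-periodic in $\phi$, and $F_{s+k,s'+k}(\phi)=F_{s,s'}(\phi-k)$ for integers $k$. Also $|Q-P\theta|\le\theta/Q$. For $0\le k<Q$, \eqref{phase} gives
\[
F_{0,Q}(\phi-k)\simeq F_{k,Q}(\phi)+F_{0,k}(\phi-Q)\simeq F_{k,Q}(\phi)+F_{0,k}(\phi)\simeq F_{0,Q}(\phi).
\]
Modulo $\theta$, every phase $\phi'$ is within $2\theta/Q$ of one of these points $\phi-k$. Using \eqref{phase} again, we get $F_{0,Q}(\phi')\simeq F_{0,Q}(\phi)$ for all $\phi'$. This proves \eqref{DK} for integer $s$. Rounding $s$ changes $F_{s,s+Q}$ by a bounded amount, so \eqref{DK} holds for all $s$.

Step 3. Cutting $[0,s]$ into intervals of length $Q$, we see from \eqref{DK} that all cluster points of $F_{0,s}/s$, as $s\to\infty$, are within $O(1/Q)$ of $F_{0,Q}/Q$. Since $\mathcal Q$ is unbounded, the limit $\Lambda(a)=\lim_{s\to\infty}F_{0,s}/s$ exists, and
\begin{equation}\label{block}
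F_{s,s+Q}\simeq Q\Lambda(a).
\end{equation}
We extend $\Lambda$ to all $a$ by homogeneity. Then $S^{c_h}_{t,t'}(a)=h(F_{0,t'/h}-F_{0,t/h})+O(h)$ tends to $(t'-t)\Lambda(a)$, which is the first assertion.

Now use \eqref{err} with steps of length $\ell=Qh$, except for a possibly shorter last one. We have $m\le2T/(Qh)$. By \eqref{block}, each full step contributes $O(h)$ to the sum, and the last step contributes at most $2Qh$. This gives the estimate. If $\theta$ is rational or badly approximable, consecutive elements of $\mathcal Q$ have bounded ratios, and we can take $Q$ of order $h^{-1/3}$. $\Box$

\medskip

The limit can depend on the arithmetic nature of $\theta$.

\begin{proposition}
Let all cells be rigid, $\phi=\lambda_1=\lambda_2=0$ and $0<\theta\le1$. For $U=V=\{1,2,3\}$ and $a=\mathbf 1_{\{u=v\}}$,
\[
\Lambda(a)=\begin{cases}1-\dfrac\theta2&\text{if }\theta\text{ is irrational},\\[8pt]
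1-\dfrac\theta2-\dfrac1{6m}&\text{if }\theta=\dfrac nm\text{ in lowest terms}.\end{cases}
\]
\end{proposition}

\paragraph{Proof}
Let $E_0$ be the union of the atoms which begin at a common decision time. Let each player choose uniformly at such times. When he moves alone, let Player 2 copy his opponent's current action, and let Player 1 avoid it. These strategies show that $S^{c_h}_{0,T}(a)=|E_1|+|E_0|/3$.

In unscaled time, $E_1=\{s:\ s\bmod\theta<s\bmod1\}$. If $\theta$ is irrational, this set has density $1-\theta/2$ by equidistribution, and $E_0$ is a single atom. If $\theta=n/m$, the interval $[k/m,(k+1)/m)$ lies in $E_1$ when $k\bmod n<k\bmod m$, and in $E_0$ when the two residues are equal. By the Chinese remainder theorem, the densities of $E_1$ and $E_0$ are $1-(n+1)/(2m)$ and $1/m$. $\Box$

\medskip

We finally show that the exponent $1/3$ in Theorem \ref{unif} is optimal. Take $T=1$, $\theta=1$, $\phi=1/2$, no lags, rigid cells, and $h=1/N$. The players then move alternately.

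Let $\rho:[0,2]\to[0,1]$ be continuous, concave and nondecreasing, with $\rho(0)=0$ and $\rho(2)=1$. It is subadditive, and $\rho(r)\ge r/2$. With $\mathbf S^1$ the unit circle, the actions are
\[
u=(e,\sigma)\in\mathbf S^1\times\{\pm1\},\qquad v=(e',\sigma',\iota)\in\mathbf S^1\times\{\pm1\}^2 .
\]
The state $(y,z)\in\R^2\times\R$ follows
\begin{equation}\label{example}
\dot y=\iota\,e^\perp,\qquad\dot z=\sigma\sigma'\big(1-\rho(|e-e'|)\big),
\end{equation}
where $e^\perp$ is $e$ rotated by a right angle. We take $I=J=1$ and
\[
g(y,z)=\min(|y|,1)+4\max(-1,\min(z,1)).
\]
For trajectories starting at the origin, the payoff is $|y_1|+4z_1$. The constants $M=2$ and $L=5$ are admissible for every $\rho$. The equation for $y$ is the balancing game of Spencer \cite{sp}, also used by Kohn and Serfaty \cite{ks}. The variable $z$ is added so that, under alternating play, Player 1 pays for each change of direction.

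\begin{theorem}\label{sharp}
For the game \eqref{example} with alternating moves, $W(0,0)=0$ and
\[
W^-_{c_h}(0,0)\ge\tfrac32\big(h\,\rho(h/2)\big)^{1/3}-2h .
\]
Consequently, for these clocks, the supremum of $\|W^\pm_{c_h}-W\|_\infty$ over all games with $d=3$, $M=2$, $L=5$ is of exact order $h^{1/3}$ as $h=1/N\to0$. There is also a single game whose error is not $O(h^\gamma)$ for any $\gamma>1/3$.
\end{theorem}

\paragraph{Proof}
Let $e_k$ be the direction used by Player 1 on $[kh,(k+1)h)$, $0\le k<N$, and put
\[
\Sigma=\sum_{k=1}^{N-1}\rho(|e_k-e_{k-1}|).
\]
The cells of Player 2 are the intervals $[(k-\frac12)h,(k+\frac12)h)$, $1\le k<N$, together with two half cells at the ends.

Step 1. Let Player 1 choose $\sigma=-\sigma'$ at each time $kh$, $k\ge1$, where $(e',\sigma',\iota)$ is the current action of Player 2. On the cell of Player 2 centered at $kh$, the increment of $z$ is at most
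\[
\tfrac h2\big(1-\rho(|e_{k-1}-e'|)\big)-\tfrac h2\big(1-\rho(|e_k-e'|)\big)\le\tfrac h2\rho(|e_k-e_{k-1}|).
\]
Hence $z_1\le h\Sigma/2+h$.

Fix an integer $Q\ge1$. Let Player 1 change $e$ only at multiples of $Qh$, choosing it parallel to the current position $y$. Then $\Sigma\le N/Q$. The displacement of $y$ during each block is orthogonal to its position at the start of the block, so $|y_1|^2\le Qh$. Thus
\[
W^+_{c_h}(0,0)\le\sqrt{Qh}+2/Q+4h .
\]
Letting $h\to0$ and then $Q\to\infty$, we find $W(0,0)\le0$.

Step 2. At time $(k+\frac12)h$, $0\le k<N$, let Player 2 choose $e'=e_k$, $\sigma'=\sigma$, and a sign $\iota_k$ determined recursively by
\[
\eta_0=0,\qquad b_k:=\iota_k\,e_k^\perp\cdot\eta_k\ge0,\qquad\eta_{k+1}=\eta_k+h\,\iota_k\,e_k^\perp .
\]
On the cell centered at $kh$, we have $\dot z=1$ during the first half, and $\dot z\ge-1+\rho(|e_k-e_{k-1}|)$ during the second half. The initial half cell contributes at least $-h/2$ to $z_1$, and the final one contributes $h/2$. Hence $z_1\ge h\Sigma/2$. Moreover,
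\[
|y_1-\eta_N|\le h+\frac h2\sum_{k=1}^{N-1}|e_k-e_{k-1}|\le h+h\Sigma .
\]
Whatever Player 1 does, the payoff is therefore at least
\begin{equation}\label{low}
|\eta_N|+h\Sigma-h .
\end{equation}

Step 3. We have $|\eta_N|^2=\sum_{k=0}^{N-1}(2hb_k+h^2)$. Since $|\eta_k|\le1$, we also have, for $1\le k<N$,
\[
b_k=|e_k^\perp\cdot\eta_k|\ge|e_{k-1}^\perp\cdot\eta_k|-|e_k-e_{k-1}|=b_{k-1}+h-|e_k-e_{k-1}| .
\]
Cut $\{0,\dots,N-1\}$ before each $k$ such that $|e_k-e_{k-1}|>h/2$. This produces $r\ge1$ runs, of lengths $N_1,\dots,N_r$, and $\Sigma\ge(r-1)\rho(h/2)$. At the $j$-th index of a run, $b_k\ge(j-1)h/2$, so that $2hb_k+h^2\ge jh^2$. It follows that
\[
|\eta_N|^2\ge\frac{h^2}2\sum_{i=1}^rN_i^2\ge\frac1{2r}.
\]
By the inequality of arithmetic and geometric means, \eqref{low} is at least
\[
(2r)^{-1/2}+rh\rho(h/2)-2h\ge\tfrac32\big(h\rho(h/2)\big)^{1/3}-2h .
\]
This is the stated lower bound. With Step 1, it gives $W(0,0)=0$.

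For given $h$, the choice $\rho(s)=\min(1,2s/h)$ produces an error of at least $\frac32h^{1/3}-2h$, and Theorem \ref{unif} gives the matching upper bound. The fixed concave function $\rho(s)=2/(2+\log(2/s))$, with $\rho(0)=0$, gives a single game whose error is at least a positive multiple of $(h/\log(1/h))^{1/3}$ for small $h$. $\Box$

\end{document}
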